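# A Rate-Optimal Algorithm for Latent Junction Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral algorithms learn latent variable models in polynomial time, but their guarantees ask for far more data than a parameter count suggests. For a latent junction tree with $n$ cliques, the bound of Parikh et al. (2012) for $\ell_1$ error $\epsilon$ grows as $n^2/(\alpha^4\epsilon^2)$, where $\alpha$ is a smallest singular value. Under the same rank conditions, we give a polynomial-time algorithm that needs $O((D+\ln(1/\delta))/\epsilon^2)$ samples plus a burn-in term, with failure probability $\delta$. Here $D$ is the size of the observable representation, which is linear in $n$, and the implied constant is absolute. Singular values enter only the burn-in, which is nearly linear in $n$ and independent of $\epsilon$. We prove that the leading term is minimax optimal. We also show that the original spectral algorithm can need quadratically many samples, so a sharper analysis of it would not suffice.

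## 1 Introduction

Junction trees give a common description of hidden Markov models (HMMs), their higher order and factorial variants, and latent trees. With bounded treewidth and alphabets, a model on $n$ cliques has $O(n)$ parameters. One would therefore hope to learn its observed distribution to error $\epsilon$ from about $n/\epsilon^2$ samples. For fully observed trees this can be done efficiently (Daskalakis & Pan, 2021; Bhattacharyya et al., 2021). With hidden variables some assumption is needed, since HMMs can encode noisy parities (Mossel & Roch, 2005).

Spectral algorithms assume that certain local probability matrices are well conditioned. Hsu et al. (2009) analyzed such an algorithm for HMMs, and Parikh et al. (2011) for latent trees. For latent junction trees, Theorem 1 of Parikh et al. (2012) gives $\ell_1$ error $\epsilon$ with probability $1-\delta$ from

$$O\left(\Big(\frac{4k_h^2}{3\beta^2}\Big)^{d_{\max}}\frac{k_o^{e_{\max}}\,n^2\ln(n/\delta)}{\alpha^4\epsilon^2}\right)\tag{1}$$

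samples. Here $k_h$ and $k_o$ count hidden and observed states, $d_{\max}$ and $e_{\max}$ bound the order and the number of observed modes of a clique tensor, and $\alpha,\beta$ are singular values.

The factor $n^2$ appears in Hsu et al. (2009) and persists in later work. Wang & Gordon (2017) recast junction tree learning as a sequence of regressions and prove consistency. Tang et al. (2022) estimate tree tensor networks by sketching, with a sample bound that is quadratic in the number of nodes and depends on condition numbers. For zero-field Ising models on a known latent tree, Choo et al. (2022) need no conditioning assumption but use $O(n^4\ln(n/\delta)/\epsilon^2)$ samples. They note that $\widetilde\Theta(n/\epsilon^2)$ is the answer when computation is unlimited, and ask whether efficient algorithms must do worse.

The goal of this paper is to close this gap for every latent junction tree that satisfies the spectral rank conditions. Let $D$ be the size of the observable representation and $\tau$ the largest number of states of a separator. We replace (1) by

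$$O\left(\frac{D+\ln(1/\delta)}{\epsilon^2}+\frac{\tau^4}{\alpha^4\beta^4}\,D\ln^6\frac{8n}{\delta}\right).$$

To our knowledge, this is the first polynomial-time guarantee for this class that is nearly linear in $n$, and the first whose leading term contains no singular value. The tree may have any depth, the probability tables may contain zeros, and no mixing is assumed.

The key idea is to estimate the distribution inside a linear space of dimension $O(D)$. We split the tree recursively and linearize around the estimates for the pieces. Every term left out is then a product of two estimation errors. Although these terms are unknown, we can compute a weight function against which their sum has a small $\chi^2$ norm. A weighted least squares projection then estimates the next larger piece. Adding a Lewis weight makes the variance of this projection depend only on the dimension.

Several ingredients are borrowed. Refining a consistent estimate by one linear step is Le Cam's method (van der Vaart, 1998), which Mattila et al. (2017) applied to HMMs with known emissions. Remainders that are products of errors are the basis of debiased estimation (Chernozhukov et al., 2018). Lewis weights come from Lewis (1978), and the contraction that computes them from Cohen & Peng (2015). Our subroutine for sums over exponentially many configurations adapts the domain reduction of Bhattacharyya et al. (2026). What is new is the recursive expansion and the weight that controls its remainder. Together they make linearization valid at a nearly linear sample size.

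**Organization of paper.** Sections 2 and 3 fix the notation and the model. Sections 4 to 6 derive the algorithm, and Section 7 discusses its scope. Section 8 states the sample complexity and Section 9 the lower bounds. The remaining proofs are in the supplementary material after the references.

## 2 Tensor Notation

Tensor modes are labeled by edges of a tree, and products contract modes with equal labels. We write $\|\cdot\|$ for the Euclidean norm of the entries, $\|\cdot\|_{\rm op}$ for the operator norm, and $\sigma_k$ for the $k$th largest singular value.

**Weighted norms.** Let $T$ be a tensor-valued function on a finite set and let $\mu\ge0$ be a weight function. Put

$$\|T\|_1=\sum_x\|T(x)\|,\qquad \|T\|_\mu^2=\sum_x\frac{\|T(x)\|^2}{\mu(x)},$$

with $0/0=0$ and $a/0=\infty$ for $a>0$. Increasing $\mu$ cannot increase $\|T\|_\mu$. By Cauchy–Schwarz,

$$\|T\|_1^2\le\|\mu\|_1\|T\|_\mu^2,\qquad \Big\|\sum_jT_j\Big\|^2_{\sum_j\mu_j}\le\sum_j\|T_j\|^2_{\mu_j}.\tag{2}$$

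**Operator-valued functions.** If each $\mathcal E(y)$ is a linear map on tensors, let $\|\mathcal E\|_{1,\rm op}=\sum_y\|\mathcal E(y)\|_{\rm op}$. This norm is submultiplicative for functions of disjoint sets of variables. Write $\mathcal E[T]$ for the function $(x,y)\mapsto\mathcal E(y)T(x)$. With the weight $\mu'(x,y)=\|\mathcal E(y)\|_{\rm op}\,\mu(x)$,

$$\|\mathcal E[T]\|_{\mu'}^2\le\|\mathcal E\|_{1,\rm op}\|T\|_\mu^2.\tag{3}$$

**Distance between matrices.** For positive definite $Q,Q'$, let $\operatorname{dist}(Q,Q')$ be the least $t$ with $e^{-t}Q\preceq Q'\preceq e^tQ$. This is a complete metric.

## 3 Latent Junction Trees

Let $\mathcal T$ be a known rooted junction tree with cliques $C_1,\dots,C_n$, where $n\ge2$. As in Parikh et al. (2012), no clique has more than three neighbors. Assign each observed variable to the highest clique containing it. Let $X_i$ be the tuple assigned to $C_i$, with $m_i$ possible values ($m_i=1$ if it is empty). We observe $N$ independent samples from the law $\mathbb P$ of $(X_1,\dots,X_n)$.

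An edge $e$ divides the observed variables into those above it and those below it. The two groups are independent given the separator $S_e$. Let $\tau_e$ be the rank of their joint probability matrix, which is at most the number of states of $S_e$, and let $\tau=\max_e\tau_e$. For each edge we are given a set $\mathscr O_e$ of observed variables below it and a set $\mathscr O_{e-}$ above it.

**Assumption 1.** For every edge, $\sigma_{\tau_e}(\mathbb P(\mathscr O_{e-},\mathscr O_e))\ge\alpha>0$.

Parikh et al. (2012) work in the *full-rank case*, where in addition $\tau_e$ equals the number of states of $S_e$ and $\sigma_{\tau_e}(\mathbb P(\mathscr O_e|S_e))\ge\beta>0$. (They print this rank as $k_h\times|S_e|$. Their inversion step requires the number of states, $k_h^{|S_e|}$.) Define

$$D=\sum_{i=1}^n m_i\prod_{e\ni i}\tau_e,\qquad 
\theta=\begin{cases}\min\{1/\alpha,\ \tau/\beta\}&\text{in the full-rank case,}\\ 1/\alpha&\text{otherwise,}\end{cases}$$

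where the product is over the edges at $C_i$. Since $\alpha,\beta\le1$, we have $1\le\theta\le1/\alpha$.

**Example.** A nonhomogeneous HMM of length $J$ has a junction tree with $n=O(J)$ in which each separator is one hidden variable. Then $D=O(J(k_h^3+k_hk_o))$.

## 4 Tensor Representation for Regions

### 4.1 Region tensors

Estimate $\mathbb P(\mathscr O_{e-},\mathscr O_e)$ from a pilot batch of samples, and let $U_e\widehat H_eV_e^\top$ be the rank-$\tau_e$ truncated SVD of the estimate. Let $\psi_{e-}$ be the row of $U_e$ selected by the value of $\mathscr O_{e-}$. Let $\psi_e$ be the row of $V_e$ selected by the value of $\mathscr O_e$. We treat these features as column vectors, and both have norm at most 1. Expectations below hold the pilot batch fixed. Set $H_e=\mathbb E[\psi_{e-}\psi_e^\top]$.

A *region* $W$ is a connected set of cliques, with observed variables $X_W$. Its *boundary edges* join it to the rest of the tree. For each boundary edge take the feature on the side away from $W$, and let $\psi_W$ be the tensor product of these features. Define

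$$Y_W(x)=\mathbb E\big[\mathbf 1\{X_W=x\}\,\psi_W\big].$$

Then $\|Y_W\|_1\le1$ and $Y_{\mathcal T}=\mathbb P$.

Suppose an edge $e$ cuts a region $Z$ into an upper part $A$ and a lower part $B$. Let mode $e$ index the columns of $Y_A$ and the rows of $Y_B$. The matrix

$$\begin{pmatrix}H_e&Y_B(x_B)\\ Y_A(x_A)&Y_Z(x_A,x_B)\end{pmatrix}$$

consists of cross moments between functions of the two sides of $e$, so its rank is at most $\tau_e$. If $H_e$ is invertible, its Schur complement must vanish:

$$Y_Z=Y_AH_e^{-1}Y_B.\tag{4}$$

By iteration, every region tensor is the contraction of its single-clique tensors with $H_e^{-1}$ on each interior edge. For $W=\mathcal T$ this is the observable representation of Parikh et al. (2012). Their algorithm substitutes an empirical average for each factor.

### 4.2 A hierarchy of regions

We instead estimate the tensors of larger and larger regions. The decomposition we use is similar to the topology trees of Frederickson (1985).

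**Lemma 1.** *By cutting one edge at a time, $\mathcal T$ can be split recursively into single cliques so that every region produced has at most three boundary edges and the recursion has height $h\le14\ln n$.*

*Proof.* If a region has at most two boundary edges, cut the edge from a centroid to its largest branch. Since degrees are at most three, each part has at most $3/4$ of the cliques.

If a region has three boundary edges, let $v$ be the clique where the paths between them meet, and cut an edge at $v$ inside the region. The part without $v$ has two boundary edges. The other part has three, with the same meeting point. So at most three cuts of this kind occur in a row, and $h\le4\log_{4/3}n$. ∎

We call these $2n-1$ regions *blocks*. For a block $Z$ with more than one clique, $A$, $B$ and $e$ always denote its upper part, its lower part and the edge between them.

## 5 Linearized Representation

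Suppose we have estimates $\widehat Y_A$ and $\widehat Y_B$ for the parts of $Z$. Write

$$\Delta_A=Y_A-\widehat Y_A,\quad\Delta_B=Y_B-\widehat Y_B,\quad\Delta_e=H_e-\widehat H_e,\quad \mathsf L=\widehat Y_A\widehat H_e^{-1},\quad\mathsf R=\widehat H_e^{-1}\widehat Y_B.$$

**Linear spaces.** For a single clique $C_i$, let $\mathcal V_{\{i\}}$ be the space of all functions with the shape of $Y_{\{i\}}$. Its dimension is $d_{\{i\}}=m_i\prod_{e\ni i}\tau_e$. For larger blocks let

$$\mathcal V_Z=\{T\mathsf R+\mathsf LT'+\mathsf LM\mathsf R:\ T\in\mathcal V_A,\ T'\in\mathcal V_B,\ M\in\mathbb R^{\tau_e\times\tau_e}\}.\tag{5}$$

This space has dimension at most $d_Z:=d_A+d_B+\tau_e^2$.

Let $C_i$ be the lower endpoint of an edge $e$. The conditional laws of the variables below $e$, given those above, span a space of dimension $\tau_e$. It lies in the tensor product of $\mathbb R^{m_i}$ with the corresponding spaces for the child edges of $C_i$. Hence $\tau_e^2\le d_{\{i\}}$, and every block has $d_Z\le2D$.

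**Environments.** Define $\widehat{\mathcal E}_{Z,A}[T]=T\mathsf R$ and $\widehat{\mathcal E}_{Z,B}[T]=\mathsf LT$. For blocks $Z\subseteq W$, let $\widehat{\mathcal E}_{W,Z}$ be the composition of these maps along the hierarchy from $Z$ to $W$, or the identity if $Z=W$. It is a known operator-valued function of $x_{W\setminus Z}$.

**Lemma 2.** *For every block $W$ we have $Y_W-\Gamma_W\in\mathcal V_W$, where*

$$\Gamma_W=\sum_{Z\subseteq W}\Big(\widehat{\mathcal E}_{W,Z}[\Delta_AH_e^{-1}\Delta_B]-\widehat{\mathcal E}_{W,A}[\Delta_AH_e^{-1}\Delta_e]-\widehat{\mathcal E}_{W,B}[\Delta_eH_e^{-1}\Delta_B]\Big)\tag{6}$$

*and the sum is over blocks with more than one clique.*

*Proof.* The claim is trivial for a single clique. For a larger block, expanding the last product verifies

$$Y_AH_e^{-1}Y_B=Y_A\mathsf R+\mathsf LY_B-\mathsf LH_e\mathsf R+(Y_A-\mathsf LH_e)H_e^{-1}(Y_B-H_e\mathsf R).$$

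Now $Y_A-\mathsf LH_e=\Delta_A-\mathsf L\Delta_e$ and $Y_B-H_e\mathsf R=\Delta_B-\Delta_e\mathsf R$. So (4) gives

$$Y_Z=Y_A\mathsf R+\mathsf LY_B+\mathsf L(\Delta_eH_e^{-1}\Delta_e-H_e)\mathsf R+\Delta_AH_e^{-1}\Delta_B-\Delta_AH_e^{-1}\Delta_e\mathsf R-\mathsf L\Delta_eH_e^{-1}\Delta_B.$$

The third term lies in $\mathcal V_Z$. Apply the induction hypothesis to $Y_A$ and $Y_B$ in the first two terms. ∎

**Example.** Take bounded alphabets and separators, and suppose a block of $k$ cliques is estimated to error about $\sqrt{k/N}$. One level of the hierarchy then contributes about $(n/k)(k/N)=n/N$ to (6). This is the square of the error we are aiming for.

## 6 Weighted Projection

We estimate $Y_W$ by projecting onto $\mathcal V_W$ in a norm $\|\cdot\|_{\mu_W}$. The weight $\mu_W$ has one part that controls bias and one that controls variance.

**Weight for the remainder.** Suppose the weights of all smaller blocks are known. With $\kappa=8\theta^2/\alpha$, we give each term of (6) a matching weight:

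$$\nu_W=\frac1{60\kappa h\,d_W}\sum_{Z\subseteq W}d_Z\Big(\|\widehat{\mathcal E}_{W,Z}\|_{\rm op}\,\mu_A\mu_B+\|\widehat{\mathcal E}_{W,A}\|_{\rm op}\,\mu_A+\|\widehat{\mathcal E}_{W,B}\|_{\rm op}\,\mu_B\Big).\tag{7}$$

The norms are taken pointwise, so $\nu_W$ is a function of $x_W$. It is zero for a single clique. For $W=\mathcal T$ only, we add $|\widetilde P|/4$ to (7), where $\widetilde P=\widehat Y_A\widehat H_e^{-1}\widehat Y_B$ is formed from the two parts of $\mathcal T$. This extra term sharpens the dependence on $\delta$.

**Lewis weight.** Let $d=\dim\mathcal V_W$. Let $\Phi(x)$ be the matrix whose $d$ columns are the values at $x$ of a basis of $\mathcal V_W$. For a positive definite $d\times d$ matrix $Q$, define

$$\lambda_Q(x)=\frac{\|\Phi(x)Q^{-1/2}\|}{\sqrt d},\qquad\mathcal G(Q)=\sum_x\frac{\Phi(x)^\top\Phi(x)}{\nu_W(x)+\lambda_Q(x)}.\tag{8}$$

Call $Q$ *balanced* if $\operatorname{dist}(Q,\mathcal G(Q))\le\xi:=1/(10\sqrt N)$. Given a balanced $Q$ and a fresh batch of $N'$ samples, we set

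$$\mu_W=\nu_W+\lambda_Q,\qquad\widehat Y_W(x)=\Phi(x)Q^{-1}\frac1{N'}\sum_{s=1}^{N'}\frac{\Phi(X_W^s)^\top\psi_W^s}{\mu_W(X_W^s)}.\tag{9}$$

If $d=0$, we set $\mu_W=\nu_W$ and $\widehat Y_W=0$. From now on let $\ell=\ln(8n/\delta)$. The next two lemmas are proved in Supplement A.

**Lemma 3.** *Suppose $\|\nu_W\|_1\le1$ and $Q$ is balanced. Let $w=\mathcal G(Q)^{-1/2}\Phi(X_W)^\top\psi_W/\mu_W(X_W)$, and let $\bar w$ be its batch average. Then $\|\mu_W\|_1\le3$, and $\|w\|\le1.1\sqrt d$ at every configuration. For every $T\in\mathcal V_W$,*

$$\|Y_W-\widehat Y_W\|_{\mu_W}\le\|Y_W-T\|_{\nu_W}+\|\bar w-\mathbb Ew\|+\sqrt{d/N}.$$

**Lemma 4.** *If $\|\nu_W\|_1\le1$, a randomized procedure that uses no further samples finds a balanced $Q$ with probability at least $1-e^{-\ell}$. It runs in time polynomial in $N$, $D$ and $\ell$.*

---

**Algorithm 1** Recursive projection for latent junction trees

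**In**: The tree, the sets $\mathscr O_e,\mathscr O_{e-}$, the ranks $\tau_e$, the numbers $\alpha,\theta,\delta$, and $N$ i.i.d. samples

**Out**: A probability distribution $\widehat{\mathbb P}$

1. Build the hierarchy of Lemma 1. Set aside a pilot batch and one batch for each depth $1,\dots,h$, all of size $N_0=\lfloor N/(2h+2)\rfloor$. Give the remaining samples, at least $N/2$, to the top block $\mathcal T$.
2. Compute the features and the matrices $\widehat H_e$ from the pilot batch.
3. For each block $W$, deepest first, form $\mathcal V_W$ and $\nu_W$ and find a balanced $Q$. Compute (9) from the batch for the depth of $W$.
4. Let $\widehat Y(x_{1:i})$ be the sum of $\widehat Y_{\mathcal T}$ over $x_{i+1},\dots,x_n$. Return the distribution with conditionals $\widehat{\mathbb P}(x_i|x_{1:i-1})\propto\max\{\widehat Y(x_{1:i}),0\}$.

---

If a step is undefined, the algorithm returns an arbitrary distribution. This does not happen on the event used in the analysis.

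## 7 Discussion

Assumption 1 refers only to the observed distribution. It allows a separator to have redundant states, provided $\mathscr O_e$ and $\mathscr O_{e-}$ see the whole rank of the cut. The inputs $\alpha$ and $\theta$ may be computed from any valid lower bounds on the singular values. They are used only to normalize (7).

Like the spectral algorithm, Algorithm 1 does not recover the hidden probability tables. Its output is nevertheless a true distribution, which can be evaluated and sampled one clique at a time. We count running time in real arithmetic operations, with SVDs and random draws as primitives. The running time is a much larger polynomial than that of the spectral algorithm, and we make no claim about practical speed.

## 8 Sample Complexity

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let Assumption 1 hold and let $0<\epsilon,\delta<1$. If*

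$$N\ \ge\ c\left(\frac{D+\ln(1/\delta)}{\epsilon^2}+\frac{\theta^4}{\alpha^4}\,D\ln^6\frac{8n}\delta\right),\tag{10}$$

*then with probability at least $1-\delta$ the output of Algorithm 1 satisfies*

$$\sum_{x_1,\dots,x_n}\big|\widehat{\mathbb P}(x_1,\dots,x_n)-\mathbb P(x_1,\dots,x_n)\big|\le\epsilon.$$

*Computing $\widehat{\mathbb P}$, evaluating it and sampling from it take time polynomial in $N$, $D$ and $\ln(1/\delta)$.*

The proof is in Supplement B. Once $N$ exceeds the second term of (10), the error is $O(\sqrt{(D+\ln(1/\delta))/N})$ whatever the singular values are.

To compare that second term with (1), take the setting of Parikh et al. (2012) with separators of equal size. Then $\tau^6\le k_h^{2d_{\max}}$ and $D\le n\tau^2k_o^{e_{\max}}$. Since $\theta\le\tau/\beta$, the second term is at most $O(\epsilon^2\ell^5/n)$ times (1). With unequal separators this ratio can be larger by a factor of at most $k_h^{d_{\max}}$.

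## 9 Lower Bounds

The first term of (10) cannot be improved as a function of $D$, $\epsilon$ and $\delta$, even with unlimited computation.

**Theorem 2.** *There are absolute constants $c',\epsilon_0>0$ with the following property. For every $J\ge1$ and all even $m\ge\tau\ge2$, there is a family of full-rank models on one junction tree with*

$$n=6J+1,\quad D=\Theta(n(\tau^3+\tau m)),\quad\alpha\ge1/(16\tau),\quad\beta\ge1/4.$$

*For $\epsilon\le\epsilon_0$ and $\delta\le1/8$, any estimator that has $\ell_1$ error at most $\epsilon$ with probability $1-\delta$ on every member needs $N\ge c'(D+\ln(1/\delta))/\epsilon^2$.*

Next let $\widehat{\mathbb P}_{\rm sp}$ be the output of Algorithm 1 of Parikh et al. (2012), with projections from the empirical SVD and Moore–Penrose inverses. Its errors can add up linearly along the tree.

**Proposition 3.** *For every even $n\ge10$ there is a full-rank model with $n$ cliques, $k_h=2$, $k_o=3$ and $\alpha,\beta$ absolute constants, such that with nearest observations as the sets $\mathscr O_e,\mathscr O_{e-}$,*

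$$\liminf_{N\to\infty}\ \Pr\big(\|\widehat{\mathbb P}_{\rm sp}-\mathbb P\|_1\ge c''n/\sqrt N\big)\ge0.9.$$

*Here $c''>0$ is an absolute constant.*

On the same input, our algorithm has error $O(\sqrt{n/N})$ for large $N$. The two proofs are in Supplements C and D.

## 10 Conclusion

The rank conditions that make spectral learning of latent junction trees possible also allow the minimax rate in polynomial time. Poor conditioning only delays the point at which that rate takes over. We do not know whether the burn-in term is optimal in its logarithms or in its dependence on singular values. It would also be useful to have a faster implementation, and to adapt to submodels such as HMMs whose probability tables have fewer than $D$ entries.

# References

Bhattacharyya, A., Cormode, G., Fu, Y., and Meel, K. S. Total variation distance estimation through domain reduction. arXiv:2609.18707, 2026.

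Bhattacharyya, A., Gayen, S., Price, E., and Vinodchandran, N. V. Near-optimal learning of tree-structured distributions by Chow-Liu. In *STOC*, 2021.

Bousquet, O. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334(6):495–500, 2002.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21(1), 2018.

Choo, D., Dagan, Y., Daskalakis, C., and Kandiros, A. V. Learning and testing latent-tree Ising models efficiently. arXiv:2211.13291, 2022.

Cohen, M. B. and Peng, R. $\ell_p$ row sampling by Lewis weights. In *STOC*, 2015.

Daskalakis, C. and Pan, Q. Sample-optimal and efficient learning of tree Ising models. In *STOC*, 2021.

Frederickson, G. N. Data structures for on-line updating of minimum spanning trees, with applications. *SIAM Journal on Computing*, 14(4), 1985.

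Hsu, D., Kakade, S., and Zhang, T. A spectral algorithm for learning hidden Markov models. In *COLT*, 2009.

Lewis, D. R. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63, 1978.

Mattila, R., Rojas, C. R., Krishnamurthy, V., and Wahlberg, B. Asymptotically efficient identification of known-sensor hidden Markov models. *IEEE Signal Processing Letters*, 24(12), 2017.

Mossel, E. and Roch, S. Learning nonsingular phylogenies and hidden Markov models. In *STOC*, 2005.

Parikh, A. P., Song, L., and Xing, E. P. A spectral algorithm for latent tree graphical models. In *ICML*, 2011.

Parikh, A. P., Song, L., Ishteva, M., Teodoru, G., and Xing, E. P. A spectral algorithm for latent junction trees. In *UAI*, 2012. arXiv:1210.4884.

Tang, X., Hur, Y., Khoo, Y., and Ying, L. Generative modeling via tree tensor network states. arXiv:2209.01341, 2022.

Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.

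van der Vaart, A. W. *Asymptotic Statistics*. Cambridge University Press, 1998.

Wang, B. and Gordon, G. Learning general latent-variable graphical models with predictive belief propagation. arXiv:1712.02046, 2017.

# Supplementary Material

## A The Weighted Projection

In this section we drop the subscript $W$ from $\nu$, $\mu$ and $Y$.

### A.1 Proof of Lemma 3

Write $G=\mathcal G(Q)$ and $\lambda=\lambda_Q$. By (8),

$$\sum_x\lambda(x)^2/\mu(x)=\operatorname{tr}(Q^{-1}G)/d\le e^\xi.\tag{11}$$

Then (2) gives $\|\lambda\|_1^2\le e^{\xi}(1+\|\lambda\|_1)$. As $\xi\le0.1$, we get $\|\lambda\|_1\le2$ and $\|\mu\|_1\le3$. Since $\|\psi_W\|\le1$ and $\mu\ge\lambda$,

$$\|w\|\le\|G^{-1/2}Q^{1/2}\|_{\rm op}\,\|\Phi Q^{-1/2}\|/\mu\le e^{\xi/2}\sqrt d\le1.1\sqrt d.$$

For the last claim we may assume $\|Y-T\|_\nu<\infty$. Then $\|Y\|_\mu<\infty$, because $\Phi$ vanishes wherever $\mu$ does. The columns of $\Phi G^{-1/2}$ are orthonormal for $\|\cdot\|_\mu$. In this basis, the orthogonal projection $Y^\circ$ of $Y$ onto $\mathcal V_W$ has coordinates

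$$G^{-1/2}\sum_x\Phi(x)^\top Y(x)/\mu(x)=\mathbb Ew,$$

and $\widehat Y$ has coordinates $G^{1/2}Q^{-1}G^{1/2}\bar w$. Hence

$$\|\widehat Y-Y^\circ\|_\mu\le\|\bar w-\mathbb Ew\|+(e^\xi-1)\,1.1\sqrt d\le\|\bar w-\mathbb Ew\|+\sqrt{d/N}.$$

Finally, $\|Y-Y^\circ\|_\mu\le\|Y-T\|_\mu\le\|Y-T\|_\nu$. ∎

### A.2 Proof of Lemma 4

**Representation.** For a block $Z$, let $u_Z(x_Z)$ list the entries of its basis matrix $\Phi(x_Z)$. Its length is at most $r=2D\tau^3$, and $\tau^2\le D$. For a single clique, $u_Z$ is an explicit table. For a larger block it is an explicit bilinear function of $u_A$ and $u_B$. This follows from (5), since $\widehat Y_A\in\mathcal V_A$ and $\widehat Y_B\in\mathcal V_B$.

Consequently, unweighted Gram matrices can be computed exactly by recursion over the blocks. From the spanning set in (5) we can thus extract a basis with $\sum_x\Phi^\top\Phi=I$. To evaluate $\nu_W$ at a point $x$, we compute $u_Z$, $\widehat{\mathcal E}_{Z,Z'}$ and the earlier weights at $x$ for all blocks $Z'\subseteq Z\subseteq W$, smallest first. These are $O(n^2)$ objects of polynomial size.

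**The fixed point.** If $\operatorname{dist}(Q,Q')\le t$, then $\nu+\lambda_Q$ and $\nu+\lambda_{Q'}$ agree pointwise within a factor $e^{t/2}$. Therefore

$$\operatorname{dist}(\mathcal G(Q),\mathcal G(Q'))\le\tfrac12\operatorname{dist}(Q,Q').\tag{12}$$

So $\mathcal G$ has a unique fixed point $Q_*$. Write $\lambda_*=\lambda_{Q_*}$ and $\mu_*=\nu+\lambda_*$. As in A.1, $\|\lambda_*\|_1\le2$. If $\nu=0$, the identity in (11) gives $\|\lambda_*\|_1=1$.

For any $a\in\mathbb R^d$ we have $\|\Phi(x)a\|\le\sqrt d\,\lambda_*(x)\|Q_*^{1/2}a\|$. It follows that

$$\|Q_*^{1/2}a\|^2=\sum_x\frac{\|\Phi(x)a\|^2}{\mu_*(x)}\le\sqrt d\,\|Q_*^{1/2}a\|\,\|\Phi a\|_1,$$

and so

$$\|Q_*^{1/2}a\|\le\sqrt d\,\|\Phi a\|_1,\qquad\|\Phi(x)a\|\le d\,\lambda_*(x)\|\Phi a\|_1.\tag{13}$$

Let $\mathcal X$ be the domain, so that $\ln|\mathcal X|\le D$. The first inequality of (13) gives $Q_*\preceq d|\mathcal X|I$, and $\mu_*\le3$ gives $Q_*\succeq I/3$. Thus

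$$\operatorname{dist}(I,Q_*)\le\ln(3d|\mathcal X|).\tag{14}$$

**Reducing the domain.** We build a measure $\omega$ with polynomially many atoms to replace the sum in (8). For a single clique, let $\omega_{\{i\}}$ be counting measure. For each larger block $Z\subseteq W$, smallest first, let $\bar\omega=\omega_A\otimes\omega_B$.

Consider the space of scalar functions $\bar\omega f$ on the atoms of $\bar\omega$, where $f$ is linear in $u_Z$. If this space is zero, put $\omega_Z=0$. Otherwise apply the preceding paragraph to it with $\nu=0$. Its domain is an explicit list, so by (12) and (14) we can iterate exactly to within $\ln2$ of its fixed point. Normalizing the resulting Lewis weight gives a probability vector $p\ge\lambda_*/2$. By (13),

$$\bar\omega(x)|f(x)|\le2r\,p(x)\int|f|\,d\bar\omega\qquad\text{for all $f$ linear in }u_Z.\tag{15}$$

Draw $M$ atoms independently from $p$, and give each draw $x$ the weight $\bar\omega(x)/(Mp(x))$. This defines $\omega_Z$. Finally put $\omega=\omega_W$.

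To analyze $\omega$, fix $\gamma\in(0,1)$ and functions $|g|\le\bar g$ of $x_W$, where $\bar g$ is a sum of absolute values of linear functions of $u_W$. At each stage let $\Omega$ be the product of the measures of the maximal blocks processed so far. Initially $\Omega$ is counting measure.

Processing $Z$ changes $\Omega=\bar\omega\otimes\Omega'$ into $\omega_Z\otimes\Omega'$. When the variables outside $Z$ are fixed, $u_W$ is linear in $u_Z$. Adding up instances of (15) therefore gives

$$\frac{\bar\omega(x)}{p(x)}\int\bar g(x,\cdot)\,d\Omega'\le2r\int\bar g\,d\Omega.$$

So each draw yields unbiased estimates of $\int g\,d\Omega$ and $\int\bar g\,d\Omega$, both bounded in absolute value by $2r\int\bar g\,d\Omega$. Put $s=\gamma/(2n)$. By Hoeffding's inequality, both integrals change by at most $s\int\bar g\,d\Omega$, except with probability $4e^{-Ms^2/(8r^2)}$. There are fewer than $n$ stages. Except with probability $4ne^{-Ms^2/(8r^2)}$, we conclude that

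$$\Big|\int g\,d\omega-\sum_xg(x)\Big|\le((1+s)^n-1)\|\bar g\|_1\le\gamma\|\bar g\|_1.\tag{16}$$

**Finding $Q$.** Return to the fixed point $Q_*$ for the block $W$, and put $\Psi=\Phi Q_*^{-1/2}$. The $d^2$ functions $g_{jk}=(\Psi^\top\Psi)_{jk}/\mu_*$ do not depend on $\omega$, and their sums over $x$ form the identity matrix. They satisfy

$$|g_{jk}|\le\frac{\|\Psi\|^2}{\lambda_*}=\sqrt d\,\|\Psi\|\le\bar g:=\sqrt d\sum_{a,b}|\Psi_{ab}|,\qquad\|\bar g\|_1\le d\sqrt r\,\|\lambda_*\|_1\le2d\sqrt r.$$

Take $\gamma=\xi/(16d^2\sqrt r)$. A polynomial value of $M$ makes (16) hold for all $g_{jk}$ with probability at least $1-e^{-\ell}$. Let $\mathcal G_\omega$ be the map in (8) with the sum replaced by integration against $\omega$. On this event,

$$\|Q_*^{-1/2}\mathcal G_\omega(Q_*)Q_*^{-1/2}-I\|_{\rm op}\le\xi/8,\qquad\text{so}\qquad\operatorname{dist}(\mathcal G_\omega(Q_*),Q_*)\le\xi/4.$$

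The kernel of $\mathcal G_\omega(Q)$ does not depend on $Q$, so all its values are positive definite. It satisfies (12) by the same pointwise argument. The iterates $Q_0=I$, $Q_{k+1}=\mathcal G_\omega(Q_k)$ thus obey

$$\operatorname{dist}(Q_{k+1},Q_*)\le\tfrac12\operatorname{dist}(Q_k,Q_*)+\xi/4.$$

By (14), $O(\ln(DN))$ iterations give $\operatorname{dist}(Q_k,Q_*)\le2\xi/3$. Then (12) and the triangle inequality give $\operatorname{dist}(Q_k,\mathcal G(Q_k))\le\xi$. ∎

## B Proof of Theorem 1

### B.1 Concentration and parameters

We use the following inequality of Bousquet (2002). Let $F=\sup_f\sum_{s=1}^{N'}f(X^s)$ for i.i.d. $X^s$, where $f$ ranges over a countable class with $\mathbb Ef=0$, $|f|\le b'$ and $\mathbb Ef^2\le\sigma^2$. Then with probability at least $1-e^{-t}$,

$$F\le\mathbb EF+\sqrt{2t(N'\sigma^2+2b'\,\mathbb EF)}+b't/3.$$

Let $w$ be a random vector with $\|w\|\le b$ and $\mathbb E\langle u,w\rangle^2\le\sigma^2$ for all unit vectors $u$. Apply the inequality to the functions $\langle u,w-\mathbb Ew\rangle$, with $b'=2b$ and $\mathbb EF\le b\sqrt{N'}$. With probability at least $1-e^{-t}$,

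$$\|\bar w-\mathbb Ew\|\le\frac{2b}{\sqrt{N'}}+\sigma\sqrt{\frac{2t}{N'}}+\frac{3bt}{N'}.\tag{17}$$

With $\sigma=b$ and $1\le t\le N'$, the right side is at most $7b\sqrt{t/N'}$.

Define

$$q=18\sqrt{\ell/N_0},\qquad\rho=q\sqrt{2D},\qquad\zeta=\kappa h\rho/\alpha.$$

Since $h\le14\ell$, we have $\rho=O(\ell\sqrt{D/N})$ and $\zeta=O(\theta^2\alpha^{-2}\ell^2\sqrt{D/N})$. For a large enough $c$, the second term of (10) ensures

$$\zeta\le\frac1{100\ell},\qquad q\le\rho\le\frac\alpha4,\qquad N_0\ge\ell,\qquad N\ge2\ell^2.\tag{18}$$

Apply (17) to the indicator matrices in the pilot batch. Except with probability $ne^{-\ell}$, every empirical matrix $\widehat P_e$ is within $q$ of $P_e=\mathbb P(\mathscr O_{e-},\mathscr O_e)$ in Euclidean norm. We assume this from now on. We have $\Delta_e=U_e^\top(P_e-\widehat P_e)V_e$. Weyl's inequality then gives $\sigma_{\tau_e}(\widehat H_e)\ge\alpha-q$ and $\sigma_{\tau_e}(H_e)\ge\alpha-2q$. Thus

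$$\|\Delta_e\|\le q,\qquad\|H_e^{-1}\|_{\rm op}\le2/\alpha,\qquad\|\widehat H_e^{-1}\|_{\rm op}\le2/\alpha.\tag{19}$$

### B.2 Bounding the environments

Let $\mathcal E_{W,Z}$ be defined like $\widehat{\mathcal E}_{W,Z}$, with the true $Y$ and $H$ in place of their estimates. It is a product of up to $h$ maps, but its norm does not grow with $h$.

**Lemma 5.** *For all blocks $Z\subseteq W$, $\|\mathcal E_{W,Z}\|_{1,\rm op}\le\kappa$.*

*Proof.* By (4), $\mathcal E_{W,Z}$ contracts its argument with the single-clique tensors of $W\setminus Z$, placing $H_e^{-1}$ on each edge of $W$ that is not inside $Z$. Group these factors by the components $K$ of $W\setminus Z$. Each component is attached to $Z$ by one boundary edge $e$. So there are at most three components, and at most one lies above $Z$.

By (4) again, a component contributes the factor $Y_KH_e^{-1}$ if it lies above $Z$, and $H_e^{-1}Y_K$ if it lies below. In both cases the factor has $\|\cdot\|_{1,\rm op}\le2/\alpha$.

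In the full-rank case a lower component has a second bound. Let $O=\mathbb P(\mathscr O_e|S_e)$ and $F_e=O^\top V_e$. Let $G_e$ have columns $\mathbb E[\psi_{e-}\mathbf 1\{S_e=s\}]$. Conditional independence gives

$$H_e=G_eF_e,\qquad Y_K(x)=G_eM_K(x),$$

where row $s$ of $M_K(x)$ has norm at most $\mathbb P(X_K=x|S_e=s)$. The matrices $G_e$ and $F_e$ are square, hence invertible. So $H_e^{-1}Y_K=F_e^{-1}M_K$, with $\|M_K\|_1\le\tau$.

Let $\Pi$ project onto the column space of $O$. Since $V_e=\widehat P_e^\top U_e\widehat H_e^{-1}$ and $(I-\Pi)P_e^\top=0$, we have $\|(I-\Pi)V_e\|_{\rm op}\le2q/\alpha\le1/2$. Therefore $\|F_ea\|\ge\beta\|\Pi V_ea\|\ge\beta\|a\|/2$, and the factor has norm at most $2\tau/\beta$.

In all cases a lower factor is at most $2\theta$. As $1\le\theta\le1/\alpha$, the product is at most $8\theta^2/\alpha$. ∎

Call a block $Z$ *good* if $\|\mu_Z\|_1\le3$ and $\|\Delta_Z\|_{\mu_Z}\le q\sqrt{d_Z}$. By (2), a good block has $\|\Delta_Z\|_1\le2\rho$.

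**Lemma 6.** *If all blocks strictly inside $W$ are good, then $\|\widehat{\mathcal E}_{W,Z}\|_{1,\rm op}\le2\kappa$ for all blocks $Z\subseteq W$.*

*Proof.* Let $\widehat\kappa=\max_{Z\subseteq W}\|\widehat{\mathcal E}_{W,Z}\|_{1,\rm op}$, which is finite. Let $Z=Z_0\subset\dots\subset Z_k=W$ be the path in the hierarchy. Then

$$\widehat{\mathcal E}_{W,Z}-\mathcal E_{W,Z}=\sum_{j=0}^{k-1}\widehat{\mathcal E}_{W,Z_{j+1}}\big(\widehat{\mathcal E}_{Z_{j+1},Z_j}-\mathcal E_{Z_{j+1},Z_j}\big)\mathcal E_{Z_j,Z}.$$

Suppose $Z_j$ is the upper part of $Z_{j+1}$, and $B$ is the lower part. The middle factor sends $T$ to

$$T\big(\widehat H_e^{-1}\widehat Y_B-H_e^{-1}Y_B\big)=\widehat{\mathcal E}_{Z_{j+1},Z_j}[TH_e^{-1}\Delta_e]-TH_e^{-1}\Delta_B.$$

Applying $\widehat{\mathcal E}_{W,Z_{j+1}}$ gives

$$\widehat{\mathcal E}_{W,Z_j}[TH_e^{-1}\Delta_e]-\widehat{\mathcal E}_{W,Z_{j+1}}[TH_e^{-1}\Delta_B].$$

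By (19) and Lemma 5, the $j$th summand thus has norm at most $\widehat\kappa(2/\alpha)(q+2\rho)\kappa\le6\widehat\kappa\kappa\rho/\alpha$. If $Z_j$ is the lower part, the transposed computation gives the same bound. Summing over $j$ and maximizing over $Z$ yields $\widehat\kappa\le\kappa+6\zeta\widehat\kappa$. The claim follows from (18). ∎

### B.3 Induction over the blocks

Suppose all blocks strictly inside $W$ are good. Blocks of equal depth are disjoint and $d_Z\ge d_A+d_B$. So the blocks in the sums (6) and (7) satisfy $\sum_Zd_Z\le h\,d_W$. By Lemma 6, the weight (7) has total mass at most

$$\frac{h\,d_W\cdot2\kappa\,(9+3+3)}{60\kappa h\,d_W}=\frac12.$$

Pair each term of (6) with the corresponding term of (7). By (19) and goodness, each of

$$\|\Delta_AH_e^{-1}\Delta_B\|_{\mu_A\mu_B},\qquad\|\Delta_AH_e^{-1}\Delta_e\|_{\mu_A},\qquad\|\Delta_eH_e^{-1}\Delta_B\|_{\mu_B}$$

is at most $2q^2d_Z/\alpha$. Now (2), (3) and Lemma 6 give

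$$\|\Gamma_W\|_{\nu_W}^2\le3\sum_Z\frac{60\kappa h\,d_W}{d_Z}\cdot2\kappa\cdot\frac{4q^4d_Z^2}{\alpha^2}\le\frac{1440\,\kappa^2h^2d_W^2q^4}{\alpha^2}.$$

Since $q\sqrt{d_W}\le\rho$, this implies

$$\|\Gamma_W\|_{\nu_W}\le38\,\zeta\,q\sqrt{d_W}.\tag{20}$$

Now let $W\ne\mathcal T$. By Lemma 4, a balanced $Q$ is found except with probability $e^{-\ell}$. The features, $\Phi$, $\nu_W$ and $Q$ depend only on the pilot batch, the deeper batches and internal randomness. Conditionally on these, the batch for $W$ is i.i.d.

Use Lemma 3 with $T=Y_W-\Gamma_W$, which lies in $\mathcal V_W$ by Lemma 2. Combine it with (20), and with (17) for $b=1.1\sqrt{d_W}$ and $t=\ell$. Except with further probability $e^{-\ell}$,

$$\|\Delta_W\|_{\mu_W}\le38\zeta q\sqrt{d_W}+9\sqrt{d_W\ell/N_0}=\big(38\zeta+\tfrac12\big)q\sqrt{d_W}\le q\sqrt{d_W}.$$

So $W$ is good. The argument includes single cliques, for which $\Gamma_W=0$. Counting the pilot event, all blocks other than $\mathcal T$ are good except with probability $(5n-4)e^{-\ell}$.

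### B.4 The top block

Let $A$ and $B$ be the parts of $\mathcal T$. By (4),

$$\mathbb P-\widetilde P=\Delta_AH_e^{-1}Y_B+\widehat Y_A\widehat H_e^{-1}\big(\Delta_B-\Delta_eH_e^{-1}Y_B\big).$$

As $\|\widehat Y_A\|_1\le2$, we get $\|\mathbb P-\widetilde P\|_1\le20\rho/\alpha^2\le3\zeta$. In particular $\|\widetilde P\|_1\le2$, so $\|\nu_{\mathcal T}\|_1\le1$ even with the extra term $|\widetilde P|/4$. That term can only decrease the left side of (20). A balanced $Q$ is found except with probability $e^{-\ell}$.

Here $\psi_{\mathcal T}=1$. Put $\mu=\mu_{\mathcal T}$ and $b=1.1\sqrt{2D}$. For a unit vector $u$ we have $\langle u,w\rangle=f(X)/\mu(X)$, where $\|f\|_\mu=1$ and $|f|/\mu\le b$ everywhere. Since $|\widetilde P|\le4\mu$,

$$\mathbb E\langle u,w\rangle^2\le\sum_x|\widetilde P|\frac{f^2}{\mu^2}+b^2\|\mathbb P-\widetilde P\|_1\le4+3\zeta b^2=:\sigma^2.$$

Apply (17) with $t=\ln(4/\delta)\le\ell$ and $N'\ge N/2$. By (18), $\sigma^2t\le4t+b^2$ and $t\le\sqrt{N'}$. So $\|\bar w-\mathbb Ew\|=O(\sqrt{(D+t)/N})$ except with probability $\delta/4$. The remainder (20) is at most $38\zeta\rho=O(\sqrt{D/N})$. Lemma 3 and (2) now give

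$$\|\widehat Y_{\mathcal T}-\mathbb P\|_1=O\left(\sqrt{\frac{D+\ln(1/\delta)}N}\right),$$

which is at most $\epsilon/4$ for large $c$. The total failure probability is at most $5ne^{-\ell}+\delta/4<\delta$.

### B.5 The output distribution

Let $s=\sum_x\widehat Y_{\mathcal T}(x)$, so $|s-1|\le\epsilon/4$. In step 4, the normalizing constant after a prefix $x_{1:i-1}$ is at least $\widehat Y(x_{1:i-1})$. This is positive for every prefix that can be generated. Multiplying the conditionals gives $\widehat{\mathbb P}\le(\widehat Y_{\mathcal T})_+/s$. The functions $\widehat{\mathbb P}$, $\mathbb P$ and $\widehat Y_{\mathcal T}/s$ each sum to 1, and $\mathbb P\ge0$. Hence

$$\|\widehat{\mathbb P}-\mathbb P\|_1=2\sum_x(\widehat{\mathbb P}-\mathbb P)_+\le2\sum_x(\widehat Y_{\mathcal T}/s-\mathbb P)_+=\|\widehat Y_{\mathcal T}/s-\mathbb P\|_1\le\frac{\epsilon}{2s}\le\epsilon.$$

For the running time, each pilot matrix has at most $N$ nonzero rows and columns, so step 2 is polynomial. Step 3 is polynomial by A.2. The function $\widehat Y_{\mathcal T}$ is multilinear in the single-clique vectors $u_{\{i\}}(x_i)$. Each partial sum in step 4 is therefore one evaluation, with $u_{\{j\}}$ replaced by its sum over $x_j$ for every $j>i$. ∎

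## C Proof of Theorem 2

Notation in this section and the next is local.

**The family.** The hidden variables take values in $\{1,\dots,\tau\}$, and $S_0$ is uniform. For $j=1,\dots,J$, the pair $(S_j,S_j')$ is drawn given $S_{j-1}$, and an observation $O_j\in\{1,\dots,m\}$ is drawn given $S_j$. Every hidden variable also has an exact observed copy.

A table with $a\in\{\tau^2,m\}$ outcomes has the form

$$p(y|z)=\tfrac12\mathbf 1\{y\text{ is diagonal}\}+\frac{1+\eta\,s(z,y)}{2a},\qquad0\le\eta\le\tfrac12.$$

The diagonal outcome is $(z,z)$ for a pair and $z$ for an observation. We perturb only the $J$ tables of the kind with $a=\max\{\tau^2,m\}$, choosing either kind in a tie. The other tables have $s=0$.

Group the values of each coordinate into consecutive pairs. This divides a table into boxes of shape $2\times2\times2$ or $2\times2$. On each box, let $s$ be the $\pm1$ checkerboard pattern times a free sign. There are $k\ge J\tau a/8$ signs in all. Write $P_u$ for the law with sign vector $u$, and $P_0$ for the law with $\eta=0$. Checkerboards sum to zero along every axis. So all hidden variables are uniform, and the pairwise laws within each triple $(S_{j-1},S_j,S'_j)$ do not depend on $u$.

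**The tree.** Form a path in which each clique $\{S_{j-1},S_j,S_j'\}$ is followed by two cliques $\{S_j\}$. Attach to these three cliques the leaves that carry the copy of $S_j'$, the copy of $S_j$, and $O_j$, respectively. Attach the leaf for the copy of $S_0$ to the first clique, which is the root. Then $n=6J+1$, $D=\Theta(J(\tau^3+\tau m))$ and $k=\Omega(D)$.

Every separator is one uniform hidden variable $S$. Each side of its edge contains one of the following observations:

- a copy of $S$, whose conditional table is $I$;
- a copy of another variable in a triple with $S$, whose table is $\frac12I+\frac1{2\tau}\mathbf{11}^\top$;
- an observation $O_j$ drawn from $S$, whose table has first $\tau$ rows within $\eta/2$ of $\frac12I+\frac1{2m}\mathbf{11}^\top$ in operator norm.

All three tables have $\sigma_\tau\ge1/4$. Thus $\beta\ge1/4$ and $\alpha\ge1/(16\tau)$.

**Separation.** Let $\gamma=\eta\sqrt J\le1/2$. The likelihood ratio is $L_u=P_u/P_0=\prod_j(1+\eta g_{u,j})$. Under $P_0$ the $g_{u,j}$ are martingale differences with $|g_{u,j}|\le1$, and they equal $s$ off the diagonal. Hence $\mathbb E_0(L_u-1)^2\le(1+\eta^2)^J-1\le2\gamma^2$.

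Suppose $u$ and $u'$ differ in at least $k/8$ signs. Put $f=L_u-L_{u'}$ and $T=\sum_j(g_{u,j}-g_{u',j})$. The conditioning variable of each table is uniform under every law in the family, so

$$\mathbb E_0[fT]=\eta\sum_j\mathbb E_0(g_{u,j}-g_{u',j})^2\ge\eta J/8.$$

The inequality holds because at least half the cells of a box are off the diagonal, and each such cell has probability $1/(2\tau a)$.

Azuma's inequality gives $\mathbb E_0T^4=O(J^2)$, and Hölder's inequality gives

$$(\mathbb E_0[fT])^2\le\mathbb E_0|f|\,(\mathbb E_0f^2)^{1/2}(\mathbb E_0T^4)^{1/2}.$$

Since $\mathbb E_0f^2\le8\gamma^2$, we obtain $\|P_u-P_{u'}\|_1=\mathbb E_0|f|\ge c_1\gamma$ for an absolute $c_1>0$.

**Testing.** Corresponding rows of two perturbed tables have $\chi^2$ divergence at most $4\eta^2$. By the chain rule, $\mathrm{KL}(P_u\|P_{u'})\le4\gamma^2$. Take $\gamma=3\epsilon/c_1$ and $\epsilon_0=c_1/6$. An estimate with error at most $\epsilon$ then identifies $u$ within any set of sign vectors at pairwise distance at least $k/8$.

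We finish with standard testing bounds (Tsybakov, 2009, Chapter 2). For the pair $\{u,-u\}$, the Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-4N\gamma^2}$. Thus

$$4N\gamma^2\ge\ln\frac1{4\delta}\ge\tfrac13\ln\frac1\delta\ge\ln2.$$

If $k\ge8$, the Varshamov–Gilbert lemma provides at least $2^{k/8}$ sign vectors at pairwise distance at least $k/8$. Fano's inequality then gives $4N\gamma^2+\ln2\ge\frac78\cdot\frac k8\ln2$. Together these bounds show $N\gamma^2=\Omega(k+\ln(1/\delta))$ for every $k$. ∎

## D Proof of Proposition 3

**The model.** Write $n=2J-2$, so $J\ge6$. Let $S$ be a uniform hidden bit. Given $S$, the observations $O_1,\dots,O_J$ are independent, and each equals $S$ or the erasure symbol $*$ with probability $1/2$.

The tree has a path of cliques $\{S\}$ numbered $2,\dots,J-1$. The leaf $\{S,O_t\}$ is attached to clique $t$, and the leaves for $O_1$ and $O_J$ are attached at the two ends. The edge between cliques $t$ and $t+1$ uses $O_t$ and $O_{t+1}$. A leaf edge uses its own observation and a neighboring one. All edges have the same rank-2 matrix, so $\alpha$ and $\beta$ are absolute constants.

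**First-order expansion.** The estimate $\widehat{\mathbb P}_{\rm sp}$ is the contraction of the empirical single-clique tensors with the matrices $\widehat H_e^{-1}$. It does not change when the features of an edge are written in another basis. As $N\to\infty$, the empirical singular subspaces converge to the column space of the emission matrix. We may therefore choose bases in which all features converge in probability to $(\phi_0,\phi_1)$, where on the symbols $(0,1,*)$

$$\phi_0=(\tfrac43,-\tfrac23,\tfrac23),\qquad\phi_1=(-\tfrac23,\tfrac43,\tfrac23).$$

These functions span that column space and satisfy $\mathbb E[\phi_a(O_t)|S=s]=\mathbf 1\{a=s\}$.

Identity (4) holds exactly for the realized features. So for fixed $n$, up to $O_P(1/N)$, the difference $\widehat{\mathbb P}_{\rm sp}-\mathbb P$ is a sum of terms in which one clique or one edge carries its sampling error. Replacing the features in these terms by their limits changes the sum by $o_P(N^{-1/2})$. In each resulting term, every mode of the error tensor is contracted with the conditional law, given $S$, of the branch attached to that mode.

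**Events of probability zero.** For $3\le t\le J-3$, let $E_t$ be the event that

- $O_{t-1}=O_t=0$ and $O_{t+1}=O_{t+2}=1$,
- all earlier symbols lie in $\{0,*\}$, and
- all later symbols lie in $\{1,*\}$.

These events are disjoint and have probability zero. A branch that contains both a 0 and a 1 contributes zero. So the only terms that survive on $E_t$ belong to clique $t$, clique $t+1$ and the edge between them. The edge term has a negative sign because it comes from an inverse. Summing over $E_t$ gives

$$\widehat{\mathbb P}_{\rm sp}(E_t)=\frac1{16N}\sum_{s=1}^Ng_t(O^s)+o_P(N^{-1/2}),$$

where

$$g_t=\phi_0(O_t)\,\phi_1(O_{t+1})\,\big(\phi_0(O_{t-1})+\phi_1(O_{t+2})-1\big).$$

The function $g_t$ has mean zero, and it equals $4/27$ when its four arguments are erased. Thus $\sqrt N\,\widehat{\mathbb P}_{\rm sp}(E_t)$ converges to a centered normal law with a positive variance that depends on neither $t$ nor $J$.

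Choose $c_2>0$ so that this law gives mass $1/20$ to $[-c_2,c_2]$. By Markov's inequality, with probability at least $0.9-o(1)$, at least half of the $J-5$ events have $|\widehat{\mathbb P}_{\rm sp}(E_t)|>c_2/\sqrt N$. In that case

$$\|\widehat{\mathbb P}_{\rm sp}-\mathbb P\|_1\ge\frac{c_2(J-5)}{2\sqrt N}\ge\frac{c_2\,n}{20\sqrt N}.\qquad∎$$
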